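# Monotone Peaks-Over-Threshold Estimation of the CVaR

Claude

*Autonomous unpublished manuscript*

**Abstract.** The conditional value-at-risk (CVaR) is a coherent risk measure, and its sample average estimator is a coherent function of the data. Peaks-over-threshold (POT) estimators are more accurate for heavy tails, but they are not coherent: increasing a loss can lower the estimated risk. We determine how much accuracy each coherence axiom costs. Let $\xi\in(0,1)$ be the shape parameter of the tail and $j$ the expected number of observations above the value-at-risk, with $j\to\infty$ and $j/n\to0$. Even for exactly Pareto data, the relative error of a monotone estimator has local asymptotic minimax variance at least $2\xi^2e^{\xi/(1-\xi)}/j$. We attain this bound with a new estimator built from geometric means of the largest observations. It has no tuning parameter, is asymptotically normal even when the losses have infinite variance, and can be made to satisfy every coherence axiom except convexity. Convexity costs more: a convex estimator that is consistent at three generalized Pareto shapes is, at the middle one, asymptotically the sample average plus a nondecreasing function of the data. Together, these results give the optimal asymptotic variance under every subset of the four axioms.

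## 1 Introduction

Risk-averse decisions are often made by comparing or minimizing estimates of the conditional value-at-risk (CVaR). The CVaR is chosen largely because it is *coherent* (Artzner et al., 1999), meaning monotone, cash-invariant, homogeneous and convex. The decision maker only sees the estimate, so these properties are useful only if the estimator has them too. The sample average of the largest observations has all four, but it is volatile for heavy-tailed losses. Troop et al. (2021) therefore fit a generalized Pareto distribution (GPD) above a threshold and correct the bias of the resulting peaks-over-threshold (POT) estimator. They report large gains over the sample average, especially when the shape parameter $\xi$ is near or above $1/2$.

Fitting a tail model does not preserve coherence. For example, the simplest POT estimator is $u/(1-H)$, where $u>0$ is the empirical value-at-risk (VaR) and $H\in(0,1)$ is the mean of $\log(X_i/u)$ over the observations above $u$. This estimate *decreases* when the observation $u$ is increased. We ask how much of the gain of the POT approach can be kept under either of the following requirements:

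1. Larger losses never produce a smaller estimate (monotonicity).
2. Mixing two positions never produces more than the corresponding mixture of their estimates (convexity).

**Related work.** Asymptotically normal estimators for losses with infinite variance are given by Peng (2001) for the mean and by Necir et al. (2010) for the CVaR. Daouia et al. (2025) treat extreme levels in general domains of attraction. These estimators, like that of Troop et al. (2021), are not designed to be monotone or convex. The minimax bounds of extreme value theory (Hall and Welsh, 1984; Drees, 2001) concern unrestricted estimators and come from departures from the Pareto model. Our bounds hold when the model is exact.

The closest work on the axiomatic side is Aichele et al. (2025). They define coherent risk estimators, represent the symmetric ones as suprema of $L$-statistics, and show that common parametric and semi-parametric estimators are not coherent. Kania (2026) gives related finite-sample forms of the representation of Kusuoka (2001). Cont et al. (2010) show that subadditivity conflicts with qualitative robustness. To our knowledge, the best asymptotic variance compatible with these axioms has not been determined, and no efficiency bound is known for monotone estimators of tail risk.

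**Major contributions.** First, we derive the exact efficiency bound for monotone CVaR estimators. Second, we construct an estimator that attains it, together with a confidence interval. Third, we prove that convexity alone removes the gain over the sample average, even in a parametric model with finite variance. We also show that neither monotone nor convex estimators can extrapolate beyond the sample.

Section 2 fixes notation. Section 3 states the bound for monotone estimators, and Section 4 gives the estimator that attains it. Section 5 treats convex estimators, Section 6 compares the variances, and Section 7 concludes. Proofs are in Appendix A and examples in Appendix B.

## 2 Preliminaries

Let $X=(X_1,\dots,X_n)$ be i.i.d. losses with continuous cdf $F$, and let $U(v)=F^{-1}(1-1/v)$. The confidence level $\alpha$ may depend on $n$. We write
$$p=1-\alpha,\qquad j=np,$$
and take $j$ to be an integer except in Proposition 5.1.

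**Definition 2.1 (Conditional value-at-risk).** The CVaR at level $\alpha$ is $c_\alpha=p^{-1}\int_0^pU(1/s)\,ds$.

For $x\in\mathbb R^n$, let $x_{[1]}\ge\dots\ge x_{[n]}$ be its sorted coordinates and let $S_m(x)=m^{-1}\sum_{i\le m}x_{[i]}$. The *sample average* estimator of $c_\alpha$ is $S_j(X)$. Operations on vectors are coordinatewise.

**Definition 2.2 (Axioms).** An estimator is a symmetric Borel function $T:\mathbb R^n\to\mathbb R$. It is

- (M) *monotone* if $x\le y$ implies $T(x)\le T(y)$;
- (I) *cash-invariant* if $T(x+b)=T(x)+b$ for $b\in\mathbb R$;
- (H) *homogeneous* if $T(ax)=aT(x)$ for $a>0$;
- (C) *convex* if it is a convex function.

We prove the lower bounds in the model most favourable to the POT approach, where the GPD approximation has no error. They then apply to every larger model. Throughout, $Y,Y_1,Y_2,\dots$ are independent standard exponential variables and $P=(e^{Y_1},\dots,e^{Y_n})$.

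**Definition 2.3 (GPD model).** The sample is $X=b+aP^\xi$, with $\xi\in(0,1)$, $a>0$ and $b\in\mathbb R$. The case $b=0$ is the *Pareto model*. The CVaR is $b+a\,c_n(\xi)$, where $c_n(\xi)=p^{-\xi}/(1-\xi)$, and the relative error of $T$ is
$$R_n(T;\xi,a,b)=\frac{T(b+aP^\xi)-b}{a\,c_n(\xi)}-1 .$$

**Definition 2.4 (Consistency).** A sequence $T_n$ is *consistent at* $\xi$ if $R_n(T_n;\xi,a_n,b_n)\overset p\to0$ for all sequences $a_n>0$ and $b_n$.

Under (I) and (H), this is ordinary consistency at a single distribution. For the rest of the paper, let
$$t=\frac{\xi}{1-\xi},\qquad \sigma_\xi^2=2\xi^2e^{t}.$$

Let $\delta_j$ equal $j^{-1/2}$, $(j^{-1}\log j)^{1/2}$ or $j^{\xi-1}$, according as $\xi<1/2$, $\xi=1/2$ or $\xi>1/2$. The following limit is classical (see Appendix A). If $j\to\infty$ and $p\to p_0\in[0,1)$, then
$$R_n(S_j;\xi,a,b)/\delta_j\overset d\to Z_\xi, \tag{1}$$
where $Z_\xi$ is nondegenerate, normal for $\xi\le1/2$, and $(1/\xi)$-stable for $\xi>1/2$. For $\xi<1/2$ and $p_0=0$, its variance is $2\xi^2/(1-t)$.

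## 3 Efficiency Bound for Monotone Estimators

In the Pareto model, an unrestricted estimator can use the whole sample and reach relative error $O_p(n^{-1/2}\log(1/p))$. This is $o_p(j^{-1/2})$ when $p\to0$. The next theorem shows that a monotone estimator cannot do so. Let $N$ denote a standard normal variable.

**Theorem 3.1.** Suppose that $j\to\infty$, $p\to0$ and $\xi\in(0,1)$. Let $\ell:[0,\infty)\to[0,\infty)$ be continuous and nondecreasing with $\ell(0)=0$. Every sequence $T_n$ satisfying (M) obeys
$$\lim_{L\to\infty}\ \liminf_{n\to\infty}\ \sup_{|\zeta-\xi|\le L/\sqrt j,\ a>0}\mathbb E\,\ell\big(\sqrt j\,|R_n(T_n;\zeta,a,0)|\big)\ \ge\ \mathbb E\,\ell(\sigma_\xi|N|).$$

**Remark 3.1.** No smoothness or equivariance of $T_n$ is assumed, and the proof does not use symmetry. It compares two Pareto laws whose quantile functions cross. The bulk of the sample distinguishes them easily. However, the law with the larger CVaR is stochastically dominated by a third law that is hard to distinguish from the law with the smaller CVaR. A monotone estimator must respect this domination.

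## 4 Geometric Estimator

For a Pareto tail, the geometric mean of the $je^{-\tau}$ largest observations is close to $e^{\xi(1+\tau)}$ times the VaR. The ratio of the CVaR to the VaR is
$$\frac1{1-\xi}=\max_{\tau\ge0}\ (1+\tau)e^{-\tau}\,e^{\xi(1+\tau)},$$
with the maximum attained at $\tau=t$. The weight $(1+\tau)e^{-\tau}$ does not involve $\xi$. We can therefore replace the estimation of $\xi$ by a maximization, which preserves monotonicity.

**Definition 4.1 (Geometric estimator).** With $x^+=\max(x,0)$ and $\operatorname{med}(x)=x_{[\lceil n/2\rceil]}$, let
$$G_j(x)=\max_{1\le m\le j}\ \frac mj\Big(1+\log\frac jm\Big)\Big(\prod_{i=1}^m x_{[i]}^+\Big)^{1/m}, \tag{2}$$
$$G_j^*(x)=\inf_{b\ge\operatorname{med}(x)}\{b+G_j(x-b)\}. \tag{3}$$

Clearly $G_j$ satisfies (M) and (H), and $G_j^*$ satisfies (I) and (H). Increasing $x$ increases the objective in (3) and shrinks its feasible set, so $G_j^*$ also satisfies (M).

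The form of (3) is borrowed from Rockafellar and Uryasev (2000), and centring at a sample quantile from Araújo Santos et al. (2006). Suprema of weighted geometric means appear as risk measures in Aygün et al. (2024).

We study both estimators for general heavy-tailed distributions.

**Assumption 4.1.** The function $U$ is continuously differentiable on $(1,\infty)$. As $v\to\infty$, $U(v)\to\infty$ and $vU'(v)/U(v)\to\xi\in(0,1)$.

Let $(\hat c,b_0)$ stand for either $(G_j(X),0)$ or $(G_j^*(X),U(2))$. Let $\hat m$ be a maximizer in (2) for $x=X$ or $x=X-\operatorname{med}(X)$, respectively. Define
$$B(v)=\frac{vU'(v)}{U(v)-b_0}-\xi .$$

**Theorem 4.1.** Suppose that Assumption 4.1 holds, $j\to\infty$ and $p\to0$.

(i) We have $\hat c/c_\alpha\overset p\to1$ and $\hat m/j\overset p\to e^{-t}$.

(ii) Suppose that, for some $\lambda\in\mathbb R$ and $\rho<0$,
$$\sup_{y\ge-1}\big|\sqrt j\,B(e^y/p)-\lambda e^{\rho y}\big|\to0. \tag{4}$$
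Then
$$\sqrt j\Big(\frac{\hat c}{c_\alpha}-1\Big)\overset d\to\ \sigma_\xi N+\frac\lambda\rho\Big(\frac{e^{\rho t}}{1-\rho}-\frac{1-\xi}{1-\xi-\rho}\Big).$$

(iii) In the GPD model, let $\zeta_n\to\xi$ and let $a_n,b_n$ be arbitrary. Then $\sqrt jR_n(G_j;\zeta_n,a_n,0)\overset d\to\sigma_\xi N$. If $\sqrt j\,p^{\zeta_n}\to0$, then also $\sqrt jR_n(G_j^*;\zeta_n,a_n,b_n)\overset d\to\sigma_\xi N$.

By (iii), the bound of Theorem 3.1 is attained for every bounded $\ell$, at all $\xi$ simultaneously. Condition (4) is the usual second-order condition. It holds if $B$ is eventually of constant sign, $|B|$ is regularly varying with index $\rho$, and $\sqrt jB(n/j)\to\lambda$. Parts (i) and (ii), with Slutsky's lemma, give a confidence interval.

**Corollary 4.1.** Let $\hat t=\log(j/\hat m)$ and $\hat\xi=\hat t/(1+\hat t)$. If the assumptions of Theorem 4.1(ii) hold with $\lambda=0$, then for $z>0$ the interval with endpoints
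$$\hat c\,\big(1\pm z\,\hat\xi\sqrt{2/\hat m}\big)$$
covers $c_\alpha$ with probability tending to $\mathbb P(|N|\le z)$.

**Remark 4.1.** POT estimators usually place the threshold below the VaR. The optimal monotone estimator selects a threshold *above* the VaR, and in effect keeps a fraction $e^{-t}$ of the observations that exceed it.

At a fixed confidence level, $G^*$ can be applied to the far tail only.

**Corollary 4.2.** Suppose that Assumption 4.1 holds with $\xi>1/2$ and that $p\to p_0\in(0,1/2)$. Let $k\to\infty$ and $k/n\to0$, and suppose that (4) holds with $b_0=U(2)$ and with $(k,k/n)$ in place of $(j,p)$. Then
$$\tilde c=\frac1j\Big(k\,G_k^*(X)+\sum_{k<i\le j}X_{[i]}\Big)$$
satisfies (M), (I) and (H), and $\tilde c-c_\alpha=O_p(\sqrt k\,U(n/k)/n)$.

This is the rate of the Hill-based estimator of Necir et al. (2010). In the GPD model it equals $k^{1/2-\xi}n^{\xi-1}$, which improves on the rate $n^{\xi-1}$ of the sample average by a power of $k$.

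## 5 Convex Estimators

The only axiom that $G_j^*$ lacks is convexity. The next theorem shows that this cannot be repaired without losing the gain over the sample average.

**Theorem 5.1.** Suppose that $j\to\infty$ and $p\to p_0\in[0,1)$. Let $T_n$ satisfy (C) and be consistent at three shapes $0<\xi_-<\xi<\xi_+<1$. Let $X=b+aP^\xi$ and write $Z_n(T)=R_n(T;\xi,a,b)/\delta_j$.

(i) There are coordinatewise nondecreasing functions $J_n:\mathbb R^n\to(-\infty,\infty]$ such that
$$Z_n(T_n)=Z_n(S_j)+J_n(X)+o_p(1).$$

(ii) If $\xi_+>\xi+1/2$, each $J_n$ can be taken constant.

(iii) Let $z_\xi$ be the median of $Z_\xi$. For every $K>0$,
$$\liminf_{n\to\infty}\mathbb E\min(|Z_n(T_n)|,2K)\ge\mathbb E\min(|Z_\xi-z_\xi|,K).$$
In particular, $\liminf_n\mathbb E|Z_n(T_n)|\ge\mathbb E|Z_\xi-z_\xi|$.

**Remark 5.1.** Consider a convex estimator that is consistent throughout the GPD model. By (ii), at each $\xi<1/2$ it equals the sample average up to a deterministic shift and a negligible error. By (iii), at no $\xi$ does it improve on the rate of the sample average, or on its limiting mean absolute error after recentring.

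So far the expected number of observations above the VaR has tended to infinity. Under either axiom, this is necessary.

**Proposition 5.1.** If $np$ is bounded, no sequence satisfying (M), and no sequence satisfying (C), is consistent at two different shapes.

## 6 Comparison of Asymptotic Variance

Say that $T_n$ *has variance $V$ at $\xi$* if it is consistent at all shapes near $\xi$ and $\sqrt jR_n(T_n;\zeta_n,a_n,b_n)\overset d\to\sqrt V N$ for all $\zeta_n\to\xi$, $a_n$ and $b_n$.

**Corollary 6.1.** Let $j\to\infty$ with $j=O(n^\gamma)$ for some $\gamma<2\xi/(1+2\xi)$. Among estimators satisfying a given subset of the axioms (M), (I), (H), (C), the smallest variance at $\xi$ is as follows.

| The subset contains | $\xi<1/2$ | $\xi\ge1/2$ |
|---|---|---|
| neither (M) nor (C) | $0$ | $0$ |
| (M) but not (C) | $2\xi^2e^t$ | $2\xi^2e^t$ |
| (C) | $2\xi^2/(1-t)$ | no finite variance is possible |

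For comparison, consider the non-monotone estimator $u/(1-H)$ of the introduction, with $u=X_{[j+1]}$. In the Pareto model, the delta method gives it variance $\xi^2+\xi^2(1+t)^2$. After division by $2\xi^2$, the variances of this estimator, the geometric estimator and the sample average are therefore
$$1+t+\frac{t^2}2\ \le\ \sum_{r\ge0}\frac{t^r}{r!}\ \le\ \sum_{r\ge0}t^r .$$
The next table evaluates the three variances at shapes used by Troop et al. (2021).

| $\xi$ | $1/4$ | $1/3$ | $2/5$ | $4/9$ | $1/2$ | $2/3$ |
|---|---|---|---|---|---|---|
| $u/(1-H)$ | 0.174 | 0.361 | 0.604 | 0.838 | 1.250 | 4.444 |
| Geometric | 0.174 | 0.366 | 0.623 | 0.879 | 1.359 | 6.568 |
| Sample average | 0.188 | 0.444 | 0.960 | 1.975 | $\infty$ | $\infty$ |

At these shapes, a monotone estimator keeps most of the gain from modelling the tail above the VaR. It gives up the further gain from lowering the threshold.

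## 7 Conclusion

We have determined the cost of each coherence axiom in CVaR estimation for heavy tails. Cash-invariance and homogeneity cost nothing on the scale $j^{-1/2}$. Monotonicity rules out extrapolation and sets the optimal variance at $2\xi^2e^{\xi/(1-\xi)}$, which is finite whenever $\xi<1$. Convexity leads back to the sample average.

Our results are asymptotic, and we have not studied finite-sample performance. At fixed confidence levels, we obtained a rate for monotone estimators but no optimal constant. It also remains open whether the bias in Theorem 4.1(ii) can be removed monotonically when $\rho$ is unknown.

## References

Aichele, M., Cialenco, I., Jelito, D., and Pitera, M. (2025). Coherent estimation of risk measures. arXiv:2510.05809.

Araújo Santos, P., Fraga Alves, M. I., and Gomes, M. I. (2006). Peaks over random threshold methodology for tail index and high quantile estimation. *REVSTAT*, 4:227–247.

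Artzner, P., Delbaen, F., Eber, J.-M., and Heath, D. (1999). Coherent measures of risk. *Mathematical Finance*, 9:203–228.

Aygün, M., Bellini, F., and Laeven, R. J. A. (2024). On geometrically convex risk measures. Preprint.

Cont, R., Deguest, R., and Scandolo, G. (2010). Robustness and sensitivity analysis of risk measurement procedures. *Quantitative Finance*, 10:593–606.

Daouia, A., Stupfler, G., and Usseglio-Carleve, A. (2025). Corrected inference about the extreme Expected Shortfall in the general max-domain of attraction. TSE Working Paper 1565.

Drees, H. (2001). Minimax risk bounds in extreme value theory. *Annals of Statistics*, 29:266–294.

Esary, J. D., Proschan, F., and Walkup, D. W. (1967). Association of random variables, with applications. *Annals of Mathematical Statistics*, 38:1466–1474.

Hall, P. and Welsh, A. H. (1984). Best attainable rates of convergence for estimates of parameters of regular variation. *Annals of Statistics*, 12:1079–1084.

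Kania, T. (2026). Coherent risk from finite models. arXiv:2602.00784.

Karlin, S. and Novikoff, A. (1963). Generalized convex inequalities. *Pacific Journal of Mathematics*, 13:1251–1279.

Kusuoka, S. (2001). On law invariant coherent risk measures. *Advances in Mathematical Economics*, 3:83–95.

Necir, A., Rassoul, A., and Zitikis, R. (2010). Estimating the conditional tail expectation in the case of heavy-tailed losses. *Journal of Probability and Statistics*, 596839.

Peng, L. (2001). Estimating the mean of a heavy tailed distribution. *Statistics & Probability Letters*, 52:255–264.

Pickands, J. (1975). Statistical inference using extreme order statistics. *Annals of Statistics*, 3:119–131.

Rockafellar, R. T. and Uryasev, S. (2000). Optimization of conditional value-at-risk. *Journal of Risk*, 2:21–41.

Troop, D., Godin, F., and Yu, J. Y. (2021). Bias-corrected peaks-over-threshold estimation of the CVaR. arXiv:2103.05059.

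## A Proofs

We first recall standard facts about order statistics. Let $\Gamma_i$ be the partial sums of an i.i.d. standard exponential sequence. For statements about distributions we may take
$$P_{[i]}=\Gamma_{n+1}/\Gamma_i=(n/i)\,e^{\varepsilon_i},\qquad \varepsilon_i=\log(\Gamma_{n+1}/n)-\log(\Gamma_i/i).$$
The strong law, the bound $\mathbb E\log^2(\Gamma_i/i)\le C/i$, and Doob's inequality for the reversed martingale $\Gamma_i/i$ give
$$\max_i|\varepsilon_i|=O_p(1),\qquad \mathbb E|\varepsilon_i|\le Ci^{-1/2},\qquad \max_{i\ge m}|\varepsilon_i|=O_p(m^{-1/2})\quad(m\to\infty). \tag{5}$$

By Rényi's representation, the ratios $P_{[i]}/P_{[m+1]}$, $i\le m$, are distributed as $m$ sorted independent copies of $e^Y$ and are independent of $P_{[m+1]}$. If $m\to\infty$ and $m/n\to p_0<1$, then $\sqrt m\log(mP_{[m+1]}/n)\overset d\to\sqrt{1-p_0}\,N$. These two facts and the limit theorems for i.i.d. sums give (1).

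Below, "with high probability" means with probability tending to one, and $\Phi$ is the standard normal cdf.

### A.1 Proof of Theorem 3.1

Let $y_0=\log(1/p)+t$. We first prove a bound for monotone tests.

**Lemma A.1.** Let $h=h_n$ satisfy $\sqrt j\,h\to d/(2\xi)$ with $d>0$. Put $\mathbf Y=(Y_1,\dots,Y_n)$ and $\mathbf Y'=\mathbf Y+h(1+\mathbf Y-y_0)$. For all Borel sets $E_n\subset\mathbb R^n$ with nondecreasing indicator functions,
$$\liminf_n\big[\mathbb P(\mathbf Y\in E_n)+\mathbb P(\mathbf Y'\notin E_n)\big]\ge2\Phi\big(-d/(2\sigma_\xi)\big).$$

*Proof.* Put $h'=h/(1+h)$ and $y_1=y_0-\sqrt p$. For large $n$, the density of $Y_i'$ at $y\ge0$ is
$$f_1(y)=(1+h)^{-1}\exp\{-y+h'(1+y-y_0)\}.$$
Let $\tilde{\mathbf Y}$ have i.i.d. coordinates with density
$$f_2(y)=(1+he^{-y_1})^{-1}\exp\{-y+h'(y-y_1)^+\},\qquad y\ge0.$$
Since $\log(1+h)\ge h'$ and $e^{-y_1}=O(p)$, for large $n$ and all $y\ge0$ we have
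$$\log\frac{f_2(y)}{f_1(y)}\ge h'\sqrt p-he^{-y_1}>0 .$$
As $\tilde Y_i\ge0$, it follows that $\mathbb P(\tilde Y_i>y)\ge\mathbb P(Y_i'>y)$ for every real $y$. A coordinatewise coupling then gives $\mathbb P(\mathbf Y'\notin E_n)\ge\mathbb P(\tilde{\mathbf Y}\notin E_n)$.

The log-likelihood ratio of $\tilde{\mathbf Y}$ to $\mathbf Y$, evaluated at $\mathbf Y$, is
$$\Lambda=h'\sum_i(Y_i-y_1)^+-n\log(1+he^{-y_1}).$$
We have $ne^{-y_1}\sim je^{-t}$ and $\mathbb E[((Y-y_1)^+)^r]=r!\,e^{-y_1}$ for $r\ge1$. Hence
$$\mathbb E\Lambda=ne^{-y_1}\big(h'-h+O(h^2p)\big)\to-\frac{d^2}{2\sigma_\xi^2},\qquad \operatorname{Var}\Lambda\sim2h^2je^{-t}\to\frac{d^2}{\sigma_\xi^2}.$$
The third absolute central moments sum to $O(jh^3)\to0$, so $\Lambda$ is asymptotically normal. Finally,
$$\mathbb P(\mathbf Y\in E_n)+\mathbb P(\tilde{\mathbf Y}\notin E_n)\ge\mathbb E\min(1,e^\Lambda)\to2\Phi\big(-d/(2\sigma_\xi)\big).\qquad\square$$

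**Proof of Theorem 3.1.** For $\theta\in[0,L]$, define a Pareto sample by
$$\log X^\theta=\xi\mathbf Y+\frac{\theta}{2\sqrt j}(1+\mathbf Y-y_0).$$
Its shape is $\zeta_\theta=\xi+\theta/(2\sqrt j)$. Let $a_\theta$ be its scale and $c_\theta$ its CVaR. Then
$$\log\frac{c_\theta}{c_0}=\frac{\theta(1-t)}{2\sqrt j}+\log\frac{1-\xi}{1-\zeta_\theta}=\frac\theta{\sqrt j}+O(1/j), \tag{6}$$
because $1/(1-\xi)=1+t$. Put $W_\theta=\sqrt j\,(T_n(X^\theta)/c_\theta-1)$.

Fix $x>0$, $d\in(2x,L)$ and $\theta\le L-d$. With $h=d/(2\sqrt j\,\zeta_\theta)$, we have
$$X^\theta=a_\theta e^{\zeta_\theta\mathbf Y},\qquad X^{\theta+d}=a_\theta e^{\zeta_\theta\mathbf Y'}.$$
By (M), Lemma A.1 applies to
$$E_n=\{y\in\mathbb R^n:\ T_n(a_\theta e^{\zeta_\theta y})>c_\theta(1+x/\sqrt j)\}.$$
The event $\mathbf Y\in E_n$ is the event $W_\theta>x$. By (6), the event $\mathbf Y'\notin E_n$ implies $W_{\theta+d}\le x-d+o(1)<-x$. Therefore
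$$\liminf_n\big[\mathbb P(W_\theta>x)+\mathbb P(W_{\theta+d}<-x)\big]\ge2\Phi\big(-d/(2\sigma_\xi)\big).$$
Integrate over $\theta\in[0,L-d]$, apply Fatou's lemma, and let $d\downarrow2x$. This gives
$$\liminf_n\frac1L\int_0^L\mathbb P(|W_\theta|>x)\,d\theta\ge(1-2x/L)^+\,\mathbb P(\sigma_\xi|N|>x).$$
Now integrate against $d\ell(x)$ and apply Fatou's lemma again. The supremum of $\mathbb E\ell(|W_\theta|)$ over $\theta$ is at least its average. Letting $L\to\infty$ completes the proof. $\square$

### A.2 Proof of Theorem 4.1

The following lemma will control the infimum in (3). For $\tau>0$ and $b<e^{\xi\tau}$, let
$$k(\tau,b)=b+(1+\tau)e^{-\tau}\exp\mathbb E\log\big(e^{\xi(\tau+Y)}-b\big).$$
Note that $k(t,0)=1+t$.

**Lemma A.2.** We have $\partial_bk(t,0)>0$. For every $b>0$, there is $\tau>0$ with $e^{\xi\tau}>b$ and $k(\tau,b)>1+t$.

*Proof.* For $\kappa\ge1$, put
$$g(y)=\log\big(1+\kappa(e^{\xi y}-1)\big),\qquad z=\mathbb Eg(Y).$$
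As $\kappa$ increases from $1$ to some $\kappa_1>1$, $z$ increases smoothly from $\xi$ to $1$. For $\kappa\in[1,\kappa_1)$, set
$$\tau=\frac z{1-z},\qquad b=e^{\xi\tau}(1-1/\kappa).$$
This curve starts at $(t,0)$, and $b$ increases strictly to infinity along it. It suffices to show that $\partial_\tau k=0$ and $\partial_bk>0$ on the curve.

Let $f(y)=\log(e^{\xi y}-b)$, so that $g(y)=f(\tau+y)-f(\tau)$. Integration by parts gives $\mathbb Ef'(\tau+Y)=\mathbb Eg(Y)=z$. The logarithmic derivative of $(1+\tau)e^{-\tau}$ is $-\tau/(1+\tau)=-z$. Hence $\partial_\tau k=0$.

For the other derivative we use the single-crossing argument of Karlin and Novikoff (1963). The function $g(y)-zy$ is concave, vanishes at $0$, and has mean zero at $Y$. It is therefore nonnegative up to some $y_*$ and nonpositive afterwards. As $g$ is increasing, $g(y)$ lies between $zy$ and $zy_*$. The mean value theorem then gives
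$$e^{-g(y)}-e^{-zy}\le-e^{-zy_*}\big(g(y)-zy\big).$$
Taking expectations yields $\mathbb Ee^{-g(Y)}\le1/(1+z)$. Thus
$$\partial_bk=1-(1+\tau)e^{z-\tau}\,\mathbb Ee^{-g(Y)}\ge1-\frac{e^{-z^2/(1-z)}}{1-z^2}>0,$$
where the last step uses $-\log(1-z^2)\le z^2/(1-z^2)<z^2/(1-z)$. $\square$

**Proof of Theorem 4.1.** Let $V=U-b_0$. By (H), and by (I) in the case of $G_j^*$, we may work with the normalized sample $x_i=V(P_{[i]})/V(1/p)$. Put
$$y_i=\log(pP_{[i]})=\log(j/i)+\varepsilon_i,\qquad g_n(y)=\int_0^yB(e^s/p)\,ds .$$
With high probability, $y_i\ge-1$ and $\log x_i=\xi y_i+g_n(y_i)$ for all $i\le j$. Since $B\to0$, we have $|g_n(y)|\le\beta_n|y|$ on $[-1,\infty)$ for some $\beta_n\to0$. The normalized CVaR is
$$\frac{c_\alpha-b_0}{V(1/p)}=\int_0^\infty e^{-(1-\xi)y+g_n(y)}dy=(1+t)\,\mathbb E\,e^{g_n((1+t)Y)}\to1+t. \tag{7}$$
Also $(c_\alpha-b_0)/c_\alpha\to1$.

*Step 1: consistency of $G_j(x)$.* Write $\tau_m=\log(j/m)$. By Stirling's formula,
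$$\frac1m\sum_{i\le m}y_i=1+\tau_m+W_m,\qquad W_m=\frac1m\sum_{i\le m}\varepsilon_i+O\Big(\frac{\log 2m}m\Big).$$
The logarithm of the $m$-th term of (2) is
$$\Lambda_m=\phi(\tau_m)+\xi W_m+\frac1m\sum_{i\le m}g_n(y_i),\qquad \phi(\tau)=\log(1+\tau)-\tau+\xi(1+\tau).$$
The function $\phi$ is strictly concave, has maximum $\phi(t)=\log(1+t)$, and decreases linearly at infinity. By (5), $\Lambda_m\le\phi(\tau_m)+\beta_n\tau_m+O_p(1)$ uniformly in $m\le j$. Also by (5), $\Lambda_m-\phi(\tau_m)\overset p\to0$ uniformly over bounded $\tau_m$.

Hence $G_j(x)\overset p\to1+t$. Moreover, $\tau_m\overset p\to t$ for any random $m$ that maximizes $\Lambda_m$ up to $o_p(1)$. Let $\tilde m$ be an exact maximizer.

*Step 2: limit law of $G_j(x)$.* Let $m_0=\lfloor je^{-t}\rfloor$. By Rényi's representation, $m_0^{-1}\sum_{i\le m_0}y_i$ is $y_{m_0+1}$ plus an independent mean of $m_0$ standard exponentials. Hence $\sqrt{m_0}\,W_{m_0}\overset d\to\sqrt2N$, and so $\xi\sqrt j\,W_{m_0}\overset d\to\sigma_\xi N$. By (5),
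$$|\tilde mW_{\tilde m}-m_0W_{m_0}|\le|\tilde m-m_0|\,O_p(j^{-1/2})+O(\log j)=o_p(\sqrt j),$$
so $W_{\tilde m}=W_{m_0}+o_p(j^{-1/2})$.

Let $\psi(y)=(e^{\rho y}-1)/\rho$, which is bounded and continuous on $[-1,\infty)$. Under (4), $\sqrt j\,g_n(y)=\lambda\psi(y)+o(1)|y|$ uniformly. Thus, for both $m=m_0$ and $m=\tilde m$,
$$\frac{\sqrt j}m\sum_{i\le m}g_n(y_i)\overset p\to\lambda\,\mathbb E\psi(t+Y).$$
We have $\Lambda_{m_0}\le\Lambda_{\tilde m}$, $\phi(\tau_{m_0})=\phi(t)+O(1/j)$ and $\phi(\tau_{\tilde m})\le\phi(t)$. These bounds give
$$\sqrt j\,\log\frac{G_j(x)}{1+t}=\xi\sqrt j\,W_{m_0}+\lambda\,\mathbb E\psi(t+Y)+o_p(1).$$
By dominated convergence, the quantity in (7) equals
$$(1+t)\big[1+j^{-1/2}\big(\lambda\,\mathbb E\psi((1+t)Y)+o(1)\big)\big].$$
Evaluating the two expectations gives the stated bias. This proves (i) and (ii) for $G_j$.

*Step 3: the infimum.* Now let $b_0=U(2)$. The normalized median $\mu=\operatorname{med}(x)$ is $O_p(n^{-1/2})/V(1/p)=o_p(j^{-1/2})$. Since $x_j\overset p\to1$, shifting $x$ by at most $|\mu|$ multiplies every term of (2) by $1+O_p(|\mu|)$, uniformly. By Step 1, this proves the claim about $\hat m$. It also gives $G_j^*(x)=G_j(x)+o_p(j^{-1/2})$, provided that with high probability
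$$b+G_j(x-b)\ge G_j(x)\quad\text{for all }b\ge0. \tag{8}$$

To prove (8), let $k_m(b)$ be $b$ plus the $m$-th term of $G_j(x-b)$. This is a lower bound for the left side of (8), and it is concave for $b<x_m$. Suppose that $\tau_m\overset p\to\tau>0$ and that $b<e^{\xi\tau}$ is fixed. Then $k_m(b)\overset p\to k(\tau,b)$. To see this, write $\log(x_i-b)=\log x_i+\log(1-b/x_i)$. The first term was treated in Step 1. The second is bounded with high probability, and its average converges by (5).

By Lemma A.2, there is a small $b_1>0$ with $k(t,b_1)>1+t$. With high probability, $k_{\tilde m}(b_1)>G_j(x)=k_{\tilde m}(0)$, and concavity gives (8) on $[0,b_1]$.

By Lemma A.2 and compactness, $[b_1,2+t]$ is covered by finitely many closed intervals, each having a $\tau$ for which $k(\tau,\cdot)$ is defined and exceeds $1+t$ at both endpoints. Taking $m=\lfloor je^{-\tau}\rfloor$ and using concavity gives (8) on each interval with high probability.

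For $b\ge2+t$, (8) follows from $G_j\ge0$ and Step 1. This proves (i) and (ii) for $G_j^*$.

*Step 4: moving parameters.* In (iii), equivariance lets us take $a_n=1$ and $b_n=0$. Define $B$ with $\zeta_n$ in place of $\xi$. Then $B=0$ for $G_j$, and $B(v)=\zeta_n2^{\zeta_n}/(v^{\zeta_n}-2^{\zeta_n})$ for $G_j^*$. In both cases (4) holds with $\lambda=0$. The variables $W_m$ do not depend on the shape, so Steps 1 and 2 apply with $\zeta_n$ and $\zeta_n/(1-\zeta_n)$ in place of $\xi$ and $t$. The limits used in Step 3 are unchanged. $\square$

### A.3 Proof of Corollary 4.2

The axioms are inherited from $G_k^*$ and the order statistics. With $V=U-U(2)$,
$$j(\tilde c-c_\alpha)=k\big(G_k^*(X)-c_{1-k/n}\big)+\sum_{k<i\le j}\big[V(P_{[i]})-V(n/i)\big]+\Big[\sum_{k<i\le j}V(n/i)-\int_k^jV(n/s)\,ds\Big].$$
The first term is $O_p(\sqrt k\,V(n/k))$ by Theorem 4.1. The third is at most $V(n/k)$ in absolute value, because $V$ is increasing.

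For the second term, note that $B$ is bounded on $[v_0,\infty)$ for each $v_0>2$. By (5), with high probability every summand is at most $CV(n/i)|\varepsilon_i|$ in absolute value. Fix $\xi'\in(1/2,\xi)$. Since $B\to0$, we have $V(n/i)\le CV(n/k)(k/i)^{\xi'}$ for $k<i\le j$. The bound $\mathbb E|\varepsilon_i|\le Ci^{-1/2}$ now shows that the sum is $O_p(\sqrt k\,V(n/k))$. $\square$

### A.4 Proof of Theorem 5.1

Replacing $T_n$ by $(T_n(b+a\,\cdot)-b)/a$, we may take $a=1$ and $b=0$. By symmetry, we may take $P$ and $X=P^\xi$ sorted in decreasing order. Write $T=T_n$ and $c=c_n(\xi)$. For $m<n$, let $L_m(x)$ be the mean of the $n-m$ smallest coordinates, and put
$$D_m(x)=S_m(x)-S_n(x)=\frac{n-m}n\big(S_m(x)-L_m(x)\big).$$

For strictly decreasing $x$, let $w=w(x)$ be the subgradient of $T$ at $x$ of smallest norm. Then
$$T(y)\ge T(x)+\langle w,y-x\rangle\quad\text{for all }y. \tag{9}$$
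Taking $y$ to be $x$ with two coordinates swapped shows that $w_1\ge\dots\ge w_n$. Put $\mu_m=m(w_m-w_{m+1})\ge0$ and $\bar w=\sum_iw_i$. For decreasing $y$, summation by parts gives the Kusuoka-type formula
$$\langle w,y\rangle=\bar w\,S_n(y)+\sum_{m<n}\mu_mD_m(y). \tag{10}$$
We first show that consistency forces the weights $\mu_m$ to concentrate near $m=j$.

**Lemma A.3.** There is a positive sequence $\eta_n\to0$ such that, with $I=\{m:|m/j-1|\le\eta_n\}$ and $w=w(X)$,
$$\bar w\overset p\to1,\qquad\sum_{m\in I}\mu_m\overset p\to1,\qquad\sum_{m<\min I}\mu_m(j/m)^{\xi_+}\overset p\to0,\qquad\sum_{m>\max I}\mu_m\frac{D_m(X)}c\overset p\to0 .$$

*Proof.* Apply (9) at $x=X$ and use consistency. The choices $y=X\pm c$ give the first relation below. The choices $y=2X$ and $y=X/2$ give the second. The choices $y=cP^{\xi_\pm}/c_n(\xi_\pm)$ then give the third:
$$\bar w=1+o_p(1),\qquad\langle w,X\rangle=c\,(1+o_p(1)),\qquad\langle w,P^{\xi_\pm}\rangle\le c_n(\xi_\pm)(1+o_p(1)). \tag{11}$$

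Let $\zeta\in\{\xi_-,\xi,\xi_+\}$. On the almost sure event $\Gamma_i/i\to1$, we have $S_m(P^\zeta)\sim(n/m)^\zeta/(1-\zeta)$ along every sequence $m\to\infty$. Hence, for $m<n$,
$$D_m(P^\zeta)\sim\frac{(n/m)^\zeta-1}{1-\zeta}. \tag{12}$$
When $m/n\to1$, this follows from the second formula for $D_m$, since $L_m(P^\zeta)\to1$. For fixed $m$, $D_m(P^\zeta)/n^\zeta$ has a positive limit.

Put $r_m^\zeta=D_m(P^\zeta)/D_j(P^\zeta)$. As $p_0<1$, (10)–(12) give
$$\sum_m\mu_mr_m^\xi=1+o_p(1),\qquad\sum_m\mu_mr_m^{\xi_\pm}\le1+o_p(1). \tag{13}$$

Let $r^\zeta(s)=(s^\zeta-p_0^\zeta)/(1-p_0^\zeta)$. Its derivative at $s=1$ is $1/\int_{p_0}^1s^{\zeta-1}ds$, which increases strictly with $\zeta$. So there is $\pi\in(0,1)$ such that
$$\Psi=\pi r^{\xi_-}+(1-\pi)r^{\xi_+}-r^\xi$$
satisfies $\Psi(1)=\Psi'(1)=0$.

We claim that $\Psi>0$ on $(p_0,\infty)\setminus\{1\}$. For $p_0=0$, this is the weighted arithmetic-geometric mean inequality. For $p_0>0$, $\Psi$ is a combination of four powers of $s$, so it has at most three positive zeros counted with multiplicity. These are $p_0,1,1$. Since $\Psi$ is positive at infinity, the claim follows, and also $\Psi'(p_0)>0$.

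Define
$$H_m=\frac{\pi r_m^{\xi_-}+(1-\pi)r_m^{\xi_+}}{r_m^\xi}-1 .$$
Consider any subsequence along which $j/m\to s\in[p_0,\infty]$ and $m$ is constant or tends to infinity. The asymptotics above give the following four cases.

- If $p_0<s<\infty$, then $H_m\to\Psi(s)/r^\xi(s)$.
- If $s=p_0>0$, then $H_m\to\Psi'(p_0)/(r^\xi)'(p_0)>0$.
- If $s=\infty$, then $r_m^\zeta$ is of exact order $(j/m)^\zeta$, so $H_m\to\infty$.
- If $s=p_0=0$, then $r_m^{\xi_-}/r_m^\xi\ge(\xi_-/\xi+o(1))(m/j)^{\xi-\xi_-}$, so $H_m\to\infty$.

The last case uses, with $u=n/m$ and $v=1$, the inequality
$$u^\xi-v^\xi\le(\xi/\xi_-)\,u^{\xi-\xi_-}(u^{\xi_-}-v^{\xi_-}),\qquad u\ge v>0. \tag{14}$$

It follows that, almost surely, $\liminf_n\min_mH_m\ge0$ and $\liminf_n\min_{|m/j-1|>\eta}H_m>0$ for every $\eta>0$. By (13), $\sum_m\mu_mr_m^\xi H_m\le o_p(1)$. Therefore
$$\sum_{|m/j-1|>\eta}\mu_mr_m^\xi\overset p\to0$$
for every $\eta>0$, and hence also for some $\eta=\eta_n\to0$.

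Since $r_m^\zeta\to1$ uniformly on $I$, (13) gives $\sum_I\mu_m\overset p\to1$, and then $\sum_{m\notin I}\mu_mr_m^{\xi_+}\overset p\to0$. Finally, $D_j(X)/c$ and $\max_{m\le j}(j/m)^{\xi_+}/r_m^{\xi_+}$ are almost surely bounded, by (12) and the limit for fixed $m$. This gives the last two assertions. $\square$

Next we bound the fluctuations of the $S_m$. Let $x_i^0=(n/i)^\xi$ and $\Delta_m(y)=S_m(y)-S_m(x^0)$. Let $A(y)$ be the smallest number $A$ satisfying

- (a) $|\Delta_j(y)|\le Ac\delta_j$ and $|\Delta_n(y)|\le Ac\delta_j$;
- (b) $|\Delta_m(y)-\Delta_j(y)|\le A\eta_nc\delta_j$ for $m\in I$;
- (c) $|\Delta_m(y)-\Delta_n(y)|\le A\delta_jD_m(x^0)$ for $j\le m<n$;
- (d) $|\Delta_m(y)|\le A(j/m)^{\xi_+}c\delta_j$ for $m\le j$, required only if $\xi_+>\xi+1/2$.

**Lemma A.4.** We have $A(X)=O_p(1)$.

*Proof.* Write $\Delta_m=\Delta_m(X)$. Since $S_j(x^0)=c(1+O(j^{\xi-1}))$, (1) and (5) show that
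$$\kappa:=\max\Big(\frac{|\Delta_j|}{S_j(x^0)},\ \max_{i\ge j/2}\Big|\frac{X_i}{x_i^0}-1\Big|\Big)=O_p(\delta_j).$$
For $m\ge j$, we have $|\Delta_m|\le\kappa S_m(x^0)\le\kappa c$, which gives (a). For $m\in I$, we have $|m\Delta_m-j\Delta_j|\le\eta_nj\kappa(2/p)^\xi$, which gives (b).

For $m\ge j$ and large $n$, $L_m(x^0)\le(n/m)^\xi\le(1-\xi/2)S_m(x^0)$. Thus
$$|D_m(X)-D_m(x^0)|\le2\kappa\,\frac{n-m}nS_m(x^0)\le\frac{4\kappa}\xi D_m(x^0),$$
which gives (c).

Finally, as $\xi_+<1$,
$$\max_{m\le j}(m/j)^{\xi_+}|\Delta_m|\le j^{-\xi_+}\sum_{i\le j}i^{\xi_+-1}(n/i)^\xi\,|e^{\xi\varepsilon_i}-1| .$$
By (5), this is $O_p\big(n^\xi j^{-\xi_+}\sum_{i\le j}i^{\xi_+-\xi-3/2}\big)$. When $\xi_+>\xi+1/2$, it is $O_p(cj^{-1/2})$, which gives (d). $\square$

**Proof of Theorem 5.1.** For strictly decreasing $x$, with weights $\mu_m=\mu_m(x)$, put
$$Q_x(y)=\sum_{m<\min I}\mu_m\Delta_m(y).$$
This is a continuous, symmetric, nondecreasing function of $y\in\mathbb R^n$. For decreasing $y$, with $\Delta_m=\Delta_m(y)$, (10) gives
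$$\begin{aligned}\langle w(x),y-x^0\rangle-\Delta_j-Q_x(y)={}&\sum_{m\in I}\mu_m(\Delta_m-\Delta_j)+\Big(\sum_{m\in I}\mu_m-1\Big)\Delta_j\\&+\Big(\bar w-\sum_{m\le\max I}\mu_m\Big)\Delta_n+\sum_{m>\max I}\mu_m(\Delta_m-\Delta_n).\end{aligned}$$
By (a)–(c), the right side is at most $c\delta_j\,\omega(x)A(y)$ in absolute value, where
$$\begin{aligned}\omega(x)={}&\eta_n\sum_{m\in I}\mu_m+\Big|\sum_{m\in I}\mu_m-1\Big|+\Big|\bar w-\sum_{m\le\max I}\mu_m\Big|\\&+\sum_{m>\max I}\mu_m\frac{D_m(x^0)}c+\sum_{m<\min I}\mu_m(j/m)^{\xi_+}.\end{aligned}$$

By Lemma A.4 and (c), $D_m(X)/D_m(x^0)\overset p\to1$ uniformly in $m\ge j$. Lemma A.3 then gives $\omega(X)\overset p\to0$. Hence, for some $\epsilon_n\to0$, the deterministic set
$$\mathcal A=\{x\text{ strictly decreasing}:\ \omega(x)\le\epsilon_n^2,\ A(x)\le1/\epsilon_n\}$$
contains $X$ with high probability. Let $\Theta=(T-S_j)/(c\delta_j)$. For $x,y\in\mathcal A$, (9) now yields
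$$\Theta(y)\ge\Theta(x)+\frac{Q_x(y)-Q_x(x)}{c\delta_j}-2\epsilon_n. \tag{15}$$

(i) Define
$$J_n(y)=\sup_{x\in\mathcal A}\Big[\Theta(x)+\frac{Q_x(y)-Q_x(x)}{c\delta_j}\Big].$$
This function is symmetric, nondecreasing and lower semicontinuous. For $y\in\mathcal A$, the choice $x=y$ and (15) give $\Theta(y)\le J_n(y)\le\Theta(y)+2\epsilon_n$. Since $\Theta(X)=Z_n(T)-Z_n(S_j)$, part (i) follows.

(ii) By (d), $|Q_x(y)|\le\epsilon_nc\delta_j$ for $x,y\in\mathcal A$. Then (15) shows that $\Theta$ varies by at most $4\epsilon_n$ on $\mathcal A$, so it can be replaced by a constant.

(iii) Let $z_n$ be the median of $Z_n(S_j)$. By (1), $z_n\to z_\xi$. Let $\Xi_1$ and $\Xi_2$ be $Z_n(S_j)-z_n$ and $J_n(X)+z_n$, each clipped to $[-K,K]$. Clipping is odd and 1-Lipschitz, so
$$\min\big(|Z_n(S_j)+J_n(X)|,2K\big)\ge|\Xi_1+\Xi_2|\ge|\Xi_1|+\operatorname{sgn}(\Xi_1)\,\Xi_2 .$$
Bounded nondecreasing functions of independent random variables have nonnegative covariance (Esary et al., 1967). Both $\operatorname{sgn}(\Xi_1)$ and $\Xi_2$ are such functions of the unsorted sample, and $\mathbb E\operatorname{sgn}(\Xi_1)=0$. The last term therefore has nonnegative expectation. Taking expectations and using (i) and (1) proves the first inequality. The second follows by letting $K\to\infty$. $\square$

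### A.5 Proof of Proposition 5.1

Suppose that $T_n$ is consistent at $\xi_-<\xi$. Since $np$ is bounded, for every $\kappa>0$,
$$\liminf_n\mathbb P(pP_{[1]}\le\kappa)=\liminf_n(1-p/\kappa)^n>0. \tag{16}$$

Assume (M). On the event $pP_{[1]}\le1$, we have $T_n((pP)^\xi)\le T_n((pP)^{\xi_-})$. By consistency, the two sides tend in probability to $1/(1-\xi)$ and $1/(1-\xi_-)$, and the first limit is larger. This contradicts (16).

Assume (C). The derivation of (11) for $\xi$ and $\xi_-$ used only consistency at these two shapes. For both, $S_n(P^\zeta)=o_p(c_n(\zeta))$. Each $D_m$ is a positive combination of differences of sorted coordinates, so (14) gives
$$D_m(P^\xi)\le(\xi/\xi_-)\,P_{[1]}^{\xi-\xi_-}D_m(P^{\xi_-}).$$
Summing against $\mu_m$ and using (10) and (11), we obtain
$$c_n(\xi)\le(\xi/\xi_-+o_p(1))\,P_{[1]}^{\xi-\xi_-}c_n(\xi_-).$$
Thus $pP_{[1]}$ exceeds a positive constant with high probability, which again contradicts (16). $\square$

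### A.6 Proof of Corollary 6.1

For the first row, follow Pickands (1975) and estimate $(\xi,a,b)$ by matching the sample quantiles at levels $1/2$, $3/4$ and $7/8$. Plug the estimates into $b+a\,c_n(\xi)$, and use $S_j$ if there is no solution in the model. This estimator satisfies (I) and (H). At $a=1$ and $b=0$, the parameter errors are $O_p(n^{-1/2})$ locally uniformly in the shape. Hence $\sqrt jR_n=O_p(\sqrt p\log(1/p))=o_p(1)$.

For the second row, Theorem 3.1 with a bounded, strictly increasing $\ell$ gives $V\ge\sigma_\xi^2$. The condition on $\gamma$ gives $\sqrt j\,p^{\zeta_n}\to0$, so $G_j^*$ attains this value by Theorem 4.1.

For the third row with $\xi<1/2$, letting $K\to\infty$ in Theorem 5.1(iii) gives $V\ge2\xi^2/(1-t)$. The sample average satisfies all four axioms and attains this value, because Lyapunov's theorem extends (1) to sequences $\zeta_n\to\xi$. For $\xi\ge1/2$, we have $\sqrt j\,\delta_j\to\infty$. A finite $V$ would then imply $Z_n(T_n)\overset p\to0$, contradicting Theorem 5.1(iii). $\square$

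## B Examples of Heavy-tailed Distributions

The three families used by Troop et al. (2021) satisfy Assumption 4.1 whenever their mean is finite. In each case, $vU'(v)/U(v)-\xi=O(v^{-r})$ for some $r>0$.

- **Burr$(c,d)$.** Here $U(v)=(v^{1/d}-1)^{1/c}$, so $\xi=1/(cd)$ and $r=1/d$.
- **Fréchet$(\gamma)$.** Here $U(v)=(-\log(1-1/v))^{-1/\gamma}$, so $\xi=1/\gamma$ and $r=1$.
- **Half-$t(\nu)$.** At $x=U(v)$, we have $vU'(v)/U(v)=(1-F(x))/(xF'(x))=1/\nu+O(x^{-2})$. Thus $\xi=1/\nu$ and $r=2/\nu$.

For $G_j$, condition (4) therefore holds with $\lambda=0$ when $j=o(n^{2r/(1+2r)})$. For $G_j^*$, centring at the median adds a term of order $v^{-\xi}$ to $B$, so the same statement holds with $\min(r,\xi)$ in place of $r$.
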